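# Quantum limit to the capacity of nonlinear regenerative channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the high-power capacity limit of a long optical line whose regenerators are arbitrary quantum devices acting on one symbol at a time, for inputs that are not entangled across symbols. Classically, the gain from regeneration grows without bound with the number of regenerators. We prove that, in the limit of large total noise, the capacity saturates exactly one bit below that of a noiseless line, and that a hard decision on a rectangular constellation attains this limit. For a line with pure loss we also find the penalty when the number of regenerators grows as a superlinear power of the length: outside a discrete set of exponents, it is the logarithm of an integer.

---

Noise sets the rate at which a physical line can carry information. For signal power $S$ and additive white Gaussian noise (AWGN) of power $N$, the limit is $\ln(1+S/N)$ nats per complex symbol [1]. If the noise is gathered gradually, nonlinear elements can remove part of it before it accumulates [2]. Sorokina and Turitsyn [3] computed the resulting gain for $R$ regenerators that act on single symbols without decoding. At high power their gain is $\ln R$ to leading order. They named optical fibre as an application and compared the mechanism with the quantum Zeno effect. For light, however, the growth has to stop. Even without noise, a mode with $S$ photons on average carries at most $g(S)=(S+1)\ln(S+1)-S\ln S=\ln(eS)+o(1)$ nats [4]. The Zeno analogy suggests that dense regeneration might reach this value.

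For an optical channel that maps a random letter $W$ to a state $\omega_W$, mutual information is replaced by the Holevo information

$$\chi=\mathbb E\,D(\omega_W\|\bar\omega),\qquad \bar\omega=\mathbb E\,\omega_W, \tag{1}$$

where $D$ is the relative entropy. Its supremum is the capacity for unentangled inputs and an arbitrary joint receiver [5]. Capacities are known for a single lossy or noisy span [6], and have been studied for lines with phase-insensitive [7] and phase-sensitive [8] amplifiers. For general regenerators at high power, the best upper bound we know of is the capacity of one span, which approaches $g(S)$ as the spans shrink. In classical cascades, limited processing at the relays is known to cause a loss related to zero-error coding [9], and a power constraint makes information dissipate [10].

In this Letter we show that the noiseless value cannot be reached at high power, and we find how much is lost. We construct two families of regenerators and prove a matching bound for all single-symbol regenerators.

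Consider one mode with annihilation operator $a$, photon number $\hat n=a^\dagger a$ and displacement operators $\hat D(\alpha)$. The line has $R\ge N$ equal spans, and we put $\nu=N/R$. In the *noisy line*, the counterpart of the model of Ref. [3], each span applies $\hat D(z)$ with an independent circular Gaussian $z$ satisfying $\mathbb E|z|^2=\nu$. In the *lossy line*, each span is a pure attenuator of transmissivity $1/(1+\nu)$.

Between the spans stand regenerators. These are arbitrary quantum channels on the mode, not necessarily identical, with no memory or side channel. The mean photon number entering each span, averaged over the input, is at most $S$. Let $C$ be the supremum of $\chi$ over discrete input ensembles and regenerators. A noisy span is a lossy span followed by an ideal amplifier, so the noisy line has the smaller capacity.

As in Ref. [3], the high-power limit is taken first. We define the *penalty* by

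$$\Gamma^-=\liminf_{S\to\infty}[\ln(eS)-C],\qquad \Gamma^+=\limsup_{S\to\infty}[\ln(eS)-C].$$

Our main result is that, for both lines and each fixed integer $t\ge1$,

$$C\le\ln\frac{eS}{t+1}+o(1)\qquad\text{if } R\nu^t\to\infty\ \text{ and }\ S\nu^{2t+1}\to\infty. \tag{2}$$

In the other direction we prove that, as $N\to\infty$,

$$\Gamma^+\le\ln2+o(1)\qquad\text{on the noisy line, if } R\ge N^7, \tag{3}$$

$$\Gamma^+\le\ln(t+1)+o(1)\qquad\text{on the lossy line, if } R\nu^{t+1}(\ln R)^{t+2}\to0. \tag{4}$$

Since $R\nu=N$, Eqs. (2) and (3) give $\Gamma^\pm\to\ln2$ on both lines when $N\to\infty$ and $R\ge N^7$. The high-power gain over the Shannon formula therefore saturates at $\ln(eN/2)+o(1)$. For the lossy line with $R\sim N^s$ and $s>1$, Eqs. (2) and (4) give

$$\Gamma^\pm\to\ln\Big\lceil\frac{s}{s-1}\Big\rceil\qquad\text{if } \frac{s}{s-1}\text{ is not an integer}. \tag{5}$$

Thus the penalty is $\ln2$ for $s>2$, $\ln3$ for $3/2<s<2$, $\ln4$ for $4/3<s<3/2$, and so on. We also show that $\Gamma^-\to\infty$ with $N$ if the transmitter and the regenerators launch only coherent pulses.

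We begin with an estimate for ideal regenerators and apply it to rectangular and ring constellations, which gives Eqs. (3) and (4). We then turn to general regenerators and prove Eq. (2).

An *ideal regenerator* measures the mode, names a letter and launches that letter afresh. Take an alphabet of finite-energy states that is invariant under a rectangular lattice of displacements, with $n_0$ letters per cell of area $\mathcal A$ in the $\alpha$ plane. Suppose that every letter sent across one span is named wrongly with probability at most $P_e\le1/2$. Suppose also that the change $J\in\mathbb Z^2$ of its cell index obeys $\Pr(|J|>x)\le B/x$, where $B\ge1$. Then

$$\Gamma^+\le\ln\frac{\mathcal A}{\pi n_0}+O\Big(RP_e\ln\frac{n_0B}{P_e}\Big). \tag{6}$$

To prove this, choose a bounded complex variable $X$ with $\mathbb E|X|^2<1$ and differential entropy above $\ln(\pi e)-\epsilon$. Send a uniformly chosen letter $W_0$ from the cell containing $\sqrt S X$. Then $H(W_0)\ge\ln(\pi eSn_0/\mathcal A)-\epsilon$.

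To control the power, let the regenerators reduce the cell index modulo a rectangle of diameter $O(\sqrt S)$ that contains the disc $|\alpha|\le2\sqrt S\sup|X|$. For fixed $N$ and $R$, each launched amplitude divided by $\sqrt S$ is bounded and tends to $X$ in probability. Hence the power constraint holds for large $S$.

If $W_k$ is the letter chosen after span $k$, then $H(W_0|W_R)\le\sum_kH(W_{k-1}|W_k)$. To recover $W_{k-1}$ from $W_k$ it suffices to say whether an error occurred and, if so, to give $J$ and the position of the old letter in its cell. Coding $J$ with weights proportional to $(1+|J|)^{-3}$ gives

$$H(W_{k-1}|W_k)\le h(P_e)+P_e(\ln n_0+O(1))+3\,\mathbb E\ln(1+|J|),$$

where $h$ is the binary entropy. The last expectation is at most $\int_0^\infty\min(P_e,B/x)\,dx/(1+x)\le P_e[1+\ln(1+B/P_e)]$. Letting $\epsilon\to0$ proves Eq. (6).

Our first alphabet is a *rectangular constellation* for the noisy line. Write $a=(\hat x+i\hat p)/\sqrt2$. A span shifts $\hat x$ and $\hat p$ by independent Gaussian variables $\xi$ and $\zeta$ of variance $\nu$. With $\ell=\nu^{1/10}$, the wave functions

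$$e_{j,k}(x)=\ell^{-1/2}e^{2\pi ikx/\ell}\,\mathbf 1\{j\ell\le x<(j+1)\ell\},\qquad j,k\in\mathbb Z,$$

form an orthonormal basis. The letters are $\psi_{j,m}=(e_{j,2m}-e_{j,2m+1})/\sqrt2$. The regenerator measures the projectors $P_{j,m}$ onto the span of $e_{j,2m}$ and $e_{j,2m+1}$. The same pairing of Fourier modes is used to cancel intercarrier interference in radio [11]. Each letter vanishes at the ends of its interval and so has finite energy. Here $n_0=1$ and $\mathcal A=2\pi$.

By symmetry it is enough to consider $\psi=\psi_{0,0}$, for which $|\psi(x)|=\sqrt{2/\ell}\,\sin(\pi x/\ell)$. The momentum shift changes $\psi$ by at most $|\zeta|\ell$ in norm. A *cyclic* shift of $\psi$ on $[0,\ell)$ stays in the range of $P_{0,0}$. For $|\xi|\le\ell$, the true position shift differs from the cyclic one only on two intervals of length $|\xi|$, where the amplitude is $O(|\xi|\ell^{-3/2})$. It therefore moves weight $O(|\xi/\ell|^3)$ out of that range, a bound that is trivial for $|\xi|>\ell$. The error probability is thus

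$$O(\nu\ell^2+\nu^{3/2}\ell^{-3})=O(\nu^{6/5}).$$

The displaced letter meets at most two intervals, both with $|j|\le1+|\xi|/\ell$. Integration by parts bounds its coefficient on $e_{j,k}$ by $O((1+|\zeta|\ell)/|k|)$, so $B$ is an absolute constant. For $R\ge N^7$ we may take $P_e=O(R^{-36/35})$. The remainder in Eq. (6) is then $O(R^{-1/35}\ln R)$, which proves Eq. (3).

For the lossy line we use *ring constellations*, the rings being displaced number states. Spacing photon numbers by $t+1$ is the standard protection against $t$ losses [12]. At high power a single family of rings would lose too many photons per span, so we pack the plane with small families.

Fix $\epsilon>0$. By Vitali's covering theorem, the open unit square contains finitely many disjoint closed discs of total area at least $1-\epsilon$. Repeat them periodically and scale by $L$, obtaining centres $c_i$ and radii $r_i$. For some $\delta>0$ independent of $L$,

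$$|c_i-c_j|-r_i-r_j\ge2\delta|c_i-c_j|\qquad(i\ne j).$$

Let $n_i$ be the largest multiple of $t+1$ not exceeding $r_i^2$. The letters are $\hat D(c_i)|n\rangle$ with $n=0,t+1,\dots,n_i$. A cell has area $L^2$ and contains $O(L^2)$ letters, and at least $(1-\epsilon)L^2/[\pi(t+1)]$ of them.

The regenerator taps off a fraction $1/R$ of the light and heterodynes it. After rescaling, this gives an estimate $\hat c$ with $\mathbb E|\hat c-c_i|^2\le L^2+2R$. The main beam has overall transmissivity $\eta\ge1-2\nu$. Its state is a mixture of the vectors $v_{i,n'}=\hat D(\sqrt\eta c_i)|n'\rangle$, and more than $t$ photons are missing with probability at most $(2\nu L^2)^{t+1}$.

These vectors are almost orthonormal, because

$$|\langle m|\hat D(\alpha)|n\rangle|\le e^{-\lambda^2/2}\qquad\text{if }\lambda=|\alpha|-\sqrt m-\sqrt n\ge0. \tag{7}$$

Indeed, take $\alpha>0$ and $Y=(a+a^\dagger)/2$. Normal ordering gives

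$$\langle n|e^{\pm2\lambda Y}|n\rangle\le e^{\lambda^2/2}\sum_k\frac{(\lambda^2n)^k}{k!^2}\le e^{\lambda^2/2+2\lambda\sqrt n}.$$

Inserting $e^{\lambda Y}e^{-\lambda Y}$ before $\hat D(\alpha)$ and applying the Cauchy–Schwarz inequality yields Eq. (7).

Once $\sqrt\eta\ge1-\delta$, the off-diagonal absolute row sums of the Gram matrix of $\{v_{i,n}:n\le n_i\}$ are at most $(L^2+1)\sum_{j\ne i}e^{-\delta^2|c_i-c_j|^2/2}$. This is below $R^{-2}$ if $L^2$ is a sufficiently large constant times $\ln R$. The operators $|v_{i,n}\rangle\langle v_{i,n}|/(1+R^{-2})$, completed by a failure outcome, then form a measurement.

If the outcome is $(j,n')$ and $|c_j-\hat c|\le R^2$, the regenerator rounds $n'$ up to a multiple of $t+1$ and launches that letter of disc $j$. Otherwise it launches the letter $n=0$ at the centre nearest to $\hat c$. The new centre is always within $R^2$ of $\hat c$. Hence $B=O(R^2)$, and we may take $P_e=(2\nu L^2)^{t+1}+2R^{-2}$ for large $R$. Equation (6), followed by $\epsilon\to0$, gives Eq. (4).

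We now prove the *upper bound*, Eq. (2). The idea is that of the Hamming bound: a letter that survives $t$ losses should occupy $t+1$ dimensions. Such counting is familiar for exact bosonic codes [13], but it cannot be applied directly. The letters here need not be pure or orthogonal, and a coherent state occupies only one dimension however many photons it loses.

It suffices to treat the lossy line. Fix $t$, a constant $\Gamma_0\ge0$ and a small $\epsilon>0$. Consider a sequence of lines and inputs with

$$R\nu^t\to\infty,\qquad S\nu^{2t+1}\to\infty,\qquad\chi\ge\ln(eS)-\Gamma_0. \tag{8}$$

Any violation of Eq. (2) would supply such a sequence. By lower semicontinuity of $D$, a final photon-number cutoff changes $\chi$ arbitrarily little, so we take the output to be finite-dimensional. We set

$$A=\frac{\Gamma_0+4}{\epsilon},\qquad u_0=e^{-1/(2\epsilon)},\qquad\kappa=\frac1{30}\exp(-2e^A/\epsilon^2).$$

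We use the quantity $E_s(\rho\|\rho')=\max_{0\le Q\le1}\operatorname{tr}Q(\rho-s\rho')$. It lies in $[0,1]$, is nonincreasing in $s$ and does not increase under channels. Frenkel's formula [14], in the form of Corollary 2.3 of Ref. [15], gives

$$D(\omega\|\omega')=\int_1^\infty\Big[\frac{E_s(\omega\|\omega')}{s}+\frac{E_s(\omega'\|\omega)}{s^2}\Big]ds\le1+\int_1^\infty E_s(\omega\|\omega')\frac{ds}s. \tag{9}$$

Let $\tau=e^{-\hat n/S}/Z$ be a thermal state, so that $S\le Z\le S+1$. Let $G_\rho(y)$ be the probability that $\hat n>Sy$ in the state $\rho$. Then

$$E_{2Ze^y}(\rho\|\tau)\le2G_\rho(y), \tag{10}$$

$$E_{Ze^x}(\rho\|\tau)\le\big(1-(t+1)e^{x-y}\big)_++2\sqrt{G_\rho(y)}\qquad\text{if }\rho\le\frac1{t+1}. \tag{11}$$

To see this, let $\Pi$ project onto $\hat n\le Sy$, so that $Ze^y\tau\ge\Pi$. Equation (10) follows from $\rho\le2\Pi\rho\Pi+2(1-\Pi)\rho(1-\Pi)$. Equation (11) follows from $\Pi\ge(t+1)\Pi\rho\Pi$ and $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{G_\rho(y)}$.

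First, we introduce an *observer of the lost light*, who knows $W$. At the entrance of each span the observer decomposes the current conditional state into pure states and learns which one occurs. None of the observer's actions changes the state conditioned on $W$ alone.

Split the span into two attenuators $\mathcal L$ of transmissivity $\mu=(1+\nu)^{-1/2}$, and put $\gamma=1/\mu-1\in[\nu/3,\nu]$. The observer heterodynes the mode $e$ lost in the first half. Call the outcome $\sqrt\gamma\beta_0$ and the remaining pure state $\psi$. The operator $a-e/\sqrt\gamma$ annihilates the joint output of the attenuator, and heterodyning adds one unit of noise. Therefore

$$\mathbb E\|(a-\beta_0)\psi\|^2=1/\gamma,\qquad\mathbb E|\beta_0|^2\le S+1/\gamma. \tag{12}$$

Put $\beta=\sqrt\mu\beta_0$, $b=\sqrt\gamma(a-\beta)$ and $U=\hat D(\beta)\mu^{\hat n/2}\hat D(\beta_0)^\dagger$. By displacement covariance, $K_j=b^jU/\sqrt{j!}$ are Kraus operators for $\mathcal L$. With $u=U\psi$, the state at the end of the span is $\sigma=\sum_j|b^ju\rangle\langle b^ju|/j!$. For a polynomial $q=\sum q_jz^j$ define $\|q\|^2=\sum j!\,|q_j|^2$. The Cauchy–Schwarz inequality gives

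$$|q(b)u\rangle\langle q(b)u|\le\|q\|^2\sigma. \tag{13}$$

Jensen's inequality gives $\|u\|^2\ge\exp(-\gamma\|(a-\beta_0)\psi\|^2)$. By Eq. (12), $\|u\|\ge u_0$ with probability at least $1-\epsilon$.

The photon number of $\sigma$ rarely exceeds $|\beta|^2$ by much. Define $y=|\beta|^2/S$ and $\Delta=\operatorname{tr}\sigma(\hat n/S-y)_+=\int_0^\infty G_\sigma(y+x)\,dx$. A heterodyne outcome $z$ has $\mathbb E|z|^2=n+1$ in the state $|n\rangle$, and the law of $|z|$ depends only on the photon-number distribution. By Jensen's inequality, $S\Delta$ is at most the mean of $(|z|^2-|\beta|^2)_+\le|z-\beta|^2+2|\beta||z-\beta|$ in the state $\sigma$. Equation (12) gives $\mathbb E|z-\beta|^2\le2/\gamma$, and so

$$\mathbb Ey\le1+o(1),\qquad\mathbb E\Delta=O\big((\gamma S)^{-1/2}\big)=o(\gamma^t). \tag{14}$$

Next, we show that $\sigma$ *contains either $t+1$ dimensions or an almost coherent state*. There is a constant $c\in(0,1/2]$, depending only on $t,u_0,\kappa$, such that with $\theta=c\gamma^t$ one of the following holds whenever $\|u\|\ge u_0$.

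(i) Every $q$ of degree at most $t$ satisfies $\|q(b)u\|^2\ge\theta\|q\|^2$.

(ii) There are $\alpha\in\mathbb C$ and polynomials $q,r$ with $r(b)=(a-\alpha)q(b)$, such that $\phi=q(b)u$ is a unit vector and

$$\|(a-\alpha)\phi\|\le\kappa,\qquad\|q\|^2,\ \|r\|^2\le1/\theta,\qquad|\alpha-\beta|^2\le1/(c\gamma).$$

Let $m_j$ be the minimum of $\|f(b)u\|$ over $\|f\|=1$ and $\deg f\le j$, and let $\kappa'\le u_0/3$ be a small constant. If $m_j\ge\kappa'\sqrt\gamma\,m_{j-1}$ for $1\le j\le t$, then (i) holds. Otherwise take the first $j$ at which this fails and a minimizer $f$. Then

$$m_{j-1}\ge u_0(\kappa'\sqrt\gamma)^{t-1},\qquad\|f(b)u\|<\kappa'\sqrt\gamma\,m_{j-1}\le u_0/3.$$

The polynomial $f$ has a root $z_0$ with $|z_0|\le\Lambda$, for a constant $\Lambda(t,u_0)$. If it had none and $\Lambda$ were large, we would have $\|f/f(0)-1\|\le u_0/2$. Then $|f(0)|\ge2/3$, and Eq. (13) would give $\|f(b)u\|\ge u_0/3$.

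Write $f=(z-z_0)f_1$. By compactness, $1/\Lambda'\le\|f_1\|\le\Lambda'$ for a constant $\Lambda'(t,u_0)$. Hence $\|f_1(b)u\|\ge m_{j-1}/\Lambda'$. Take

$$\alpha=\beta+\frac{z_0}{\sqrt\gamma},\qquad q=\frac{f_1}{\|f_1(b)u\|},\qquad r=\frac{f}{\sqrt\gamma\,\|f_1(b)u\|}.$$

Then $\|(a-\alpha)\phi\|\le\kappa'\Lambda'$. Choosing first $\kappa'\le\kappa/\Lambda'$ and then $c$ small gives (ii).

In case (i), let $\tilde\rho$ be the maximally mixed state on the $(t+1)$-dimensional space $\{q(b)u:\deg q\le t\}$. If only (ii) holds, let $\tilde\rho=|\phi\rangle\langle\phi|$. If $\|u\|<u_0$, let $\tilde\rho=\sigma$. These finite-dimensional choices can be made measurably. In every case $\theta\tilde\rho\le\sigma$, by Eq. (13).

Further, *the rest of the line barely distinguishes $\tilde\rho$ from $\sigma$*. We give the observer one more action. At the end of each span the observer learns whether the state is $\tilde\rho$, which has probability $\theta$, or $(\sigma-\theta\tilde\rho)/(1-\theta)$.

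Let $\mathcal T_k$ be the channel from the end of span $k$ to the output, and let $\mathcal T_0$ be the whole line. The observer's successive predictions $\omega$ of the output state form a martingale. The quantity $\mathbb E D(\omega\|\bar\omega)$ starts at $\chi$. It never exceeds $\ln(eZ)$, which bounds the entropy of any state with at most $S$ photons on average. Each update $\omega\to\omega'$ increases it by $\mathbb E D(\omega'\|\omega)$. By Pinsker's inequality, the update at the end of span $k$ contributes at least $\theta\,\mathbb Ed^2/2$, where $d=\|\mathcal T_k(\tilde\rho-\sigma)\|_1$.

From now on the span $k$ is chosen uniformly at random. Summing the increments gives

$$\mathbb Ed^2\le\frac{2(\Gamma_0+1)}{\theta R}\to0. \tag{15}$$

We now show that *almost coherent states are rare*. For this we need a single-use code with about $S$ messages. Let $\rho_w$ be the input states and put $\omega^*=(\bar\omega+\mathcal T_0\tau)/2$. Then $\chi\le\mathbb E D(\omega_W\|\omega^*)$ and

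$$E_{2s}(\omega_w\|\omega^*)\le\min\{E_s(\omega_w\|\bar\omega),\,E_s(\rho_w\|\tau)\}.$$

Apply Eq. (9), with $s_0=2Ze^{-A}$. Use the trivial bound for $s<s_0$, the first term of the minimum for $s_0\le s\le2Z$, and the second term with Eq. (10) for $s>2Z$. This gives

$$\chi\le3+\ln(4Z)-A\big[1-\mathbb E\,E_{s_0}(\omega_W\|\bar\omega)\big].$$

By Eq. (8) the bracket is at most $\epsilon$. So there are operators $0\le Q_w\le1$ with

$$\mathbb E\operatorname{tr}(1-Q_W)\omega_W+s_0\,\mathbb E\operatorname{tr}Q_W\bar\omega\le\epsilon.$$

Draw $M=\lceil s_0\rceil$ independent letters $W_i$, and set $F_i=\Sigma^{-1/2}Q_{W_i}\Sigma^{-1/2}$ with $\Sigma=\sum_lQ_{W_l}$. The Hayashi–Nagaoka inequality [16] states that $1-F_i\le2(1-Q_{W_i})+4\sum_{l\ne i}Q_{W_l}$. Thus $\sum_iF_i\le1$ and $\mathbb E\operatorname{tr}F_i\omega_{W_i}\ge1-4\epsilon$.

Run an independent observer for each $W_i$, and pull the operators $F_l$ back along the line. If $\rho$ is the state produced by $W_i$ at a given point, then $\sum_l\operatorname{tr}\rho F_l^2$ lies in $[0,1]$. It is nondecreasing along the line, by Kadison's inequality $\Phi^\dagger(F^2)\ge\Phi^\dagger(F)^2$ for channels $\Phi$. Let $F_l$ now denote the operators at the end of span $k$. The increase over the second half of that span is the mean of

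$$\delta_i=\sum_l\sum_j\big\|F_lK_j\psi_i-K_j\mathcal L^\dagger(F_l)\psi_i\big\|^2.$$

Therefore $\mathbb E\delta_i\le1/R$.

Call $i$ *good* if only (ii) holds for it and

$$\delta_i\le\kappa^2\theta,\qquad d_i\le\tfrac1{10},\qquad\operatorname{tr}F_i\sigma_i\ge\tfrac9{10},\qquad|\alpha_i|^2\le S/\epsilon.$$

By Markov's inequality, these four conditions exclude probability at most $o(1)+o(1)+40\epsilon+(2\epsilon+o(1))$.

For a good index and any $F=F_l$, put $u'=U\mathcal L^\dagger(F)\psi$. Every polynomial $f$ satisfies $\|Ff(b)u-f(b)u'\|\le\|f\|\sqrt{\delta_i}$. Taking $f=q$ and $f=r$, we find that $\phi'=q(b)u'$ obeys

$$\|F\phi-\phi'\|\le\kappa,\qquad\|(a-\alpha)\phi'\|\le2\kappa.$$

Now $(a-\alpha)^\dagger(a-\alpha)\ge1-|\alpha\rangle\langle\alpha|$, where $|\alpha\rangle$ is the coherent state. Hence $\phi$ is within $2\kappa$ of $|\alpha\rangle$ up to a phase, and $\phi'$ is within $2\kappa$ of a multiple of $|\alpha\rangle$. Consequently

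$$\big\|\big(F_l-\langle\alpha_i|F_l|\alpha_i\rangle\big)|\alpha_i\rangle\big\|\le5\kappa\qquad\text{for all }l\text{ and all good }i. \tag{16}$$

A good index also has $\langle\alpha_i|F_i|\alpha_i\rangle\ge\frac9{10}-\frac1{10}-\kappa\ge\frac23$. For a different good index $l$, it follows that $\langle\alpha_l|F_i|\alpha_l\rangle\le\frac13$. Evaluating $\langle\alpha_l|F_i|\alpha_i\rangle$ in two ways by Eq. (16) gives

$$e^{-|\alpha_i-\alpha_l|^2/2}=|\langle\alpha_l|\alpha_i\rangle|\le30\kappa.$$

The good amplitudes are therefore at least $2e^{A/2}/\epsilon$ apart, and they lie in a disc of radius $\sqrt{S/\epsilon}$. Comparing areas, there are at most $(1+\sqrt{\epsilon Se^{-A}})^2\le\epsilon M$ of them for large $S$. Thus an index is good with probability at most $\epsilon$. Including the event $\|u\|<u_0$, we conclude that eventually

$$\Pr\{\|u\|\ge u_0\text{ and (i) holds}\}\ge1-45\epsilon. \tag{17}$$

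This already settles the case of *coherent pulses*. Suppose the transmitter launches coherent states, and each regenerator makes an arbitrary measurement and then launches a coherent state. The observer can use these states as the decomposition. Then $u$ is an eigenvector of $b$, so (i) never holds. With $t=1$ this contradicts Eq. (17) for every $\Gamma_0$. Hence $\Gamma^-\to\infty$ as $N\to\infty$ for such lines, whatever the number $R\ge N$ of spans.

Finally, we *count dimensions* for general regenerators. Convexity, and the fact that $\bar\omega$ is the best reference state, give $\chi\le\mathbb E D(\mathcal T_k\sigma\|\mathcal T_k\tau)$. Put $\varphi(x)=E_{Ze^{y+x}}(\mathcal T_k\sigma\|\mathcal T_k\tau)$. Equation (9) and $\varphi\le1$ give

$$\chi\le1+\ln Z+\mathbb Ey+\ln\epsilon+\int_{\ln\epsilon}^\infty\mathbb E\varphi(x)\,dx.$$

By Eq. (10), the range $x\ge\ln2$ contributes at most $2\mathbb E\Delta=o(1)$. In case (i) we have $\tilde\rho\le1/(t+1)$ and $G_{\tilde\rho}(y+\epsilon)\le\Delta/(\epsilon\theta)$. Equation (11) then gives

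$$\varphi(x)\le d+\big(1-(t+1)e^{x-\epsilon}\big)_++2\sqrt{\Delta/(\epsilon\theta)}.$$

The first and last terms have vanishing mean, by Eqs. (14) and (15). The middle term integrates over $x\ge\ln\epsilon$ to at most $-\ln\epsilon-\ln(t+1)-1+(t+2)\epsilon$. Using Eq. (17) for the remaining cases, we obtain

$$\chi\le\ln\frac{eS}{t+1}+(t+2)\epsilon+45\epsilon\ln\frac2\epsilon+o(1).$$

Since $\epsilon$ is arbitrary, Eq. (2) follows.

In summary, the regenerative gain of Ref. [3] has a sharp ceiling when the signal is light. At high power, single-symbol regenerators can replace the penalty $\ln(eN)$ of a long linear line by one bit, and by no less. Nonclassical states are needed to keep the penalty bounded. On a lossy line with fewer regenerators, the penalty rises through the logarithms of the integers. We have not treated inputs entangled across symbols, the limit $R\to\infty$ at fixed power, or the critical exponents in Eq. (5). The exact penalty of the noisy line for $R<N^7$ also remains open.

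---

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).

[2] K. S. Turitsyn and S. K. Turitsyn, Opt. Lett. **37**, 3600 (2012).

[3] M. A. Sorokina and S. K. Turitsyn, *Shannon capacity of nonlinear regenerative channels*, arXiv:1305.1537.

[4] H. P. Yuen and M. Ozawa, Phys. Rev. Lett. **70**, 363 (1993).

[5] A. S. Holevo, IEEE Trans. Inf. Theory **44**, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A **56**, 131 (1997).

[6] V. Giovannetti *et al.*, Phys. Rev. Lett. **92**, 027902 (2004); V. Giovannetti, R. García-Patrón, N. J. Cerf and A. S. Holevo, Nat. Photonics **8**, 796 (2014).

[7] M. Jarzyna, R. García-Patrón and K. Banaszek, arXiv:2110.11958.

[8] K. Łukanowski, K. Banaszek and M. Jarzyna, arXiv:2207.10685.

[9] U. Niesen, C. Fragouli and D. Tuninetti, IEEE Trans. Inf. Theory **53**, 4039 (2007).

[10] Y. Polyanskiy and Y. Wu, IEEE Trans. Inf. Theory **62**, 35 (2016).

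[11] Y. Zhao and S.-G. Häggman, IEEE Trans. Commun. **49**, 1185 (2001).

[12] I. L. Chuang, D. W. Leung and Y. Yamamoto, Phys. Rev. A **56**, 1114 (1997); M. H. Michael *et al.*, Phys. Rev. X **6**, 031006 (2016).

[13] M. Y. Niu, I. L. Chuang and J. H. Shapiro, arXiv:1709.05302.

[14] P. E. Frenkel, Quantum **7**, 1102 (2023).

[15] C. Hirche and M. Tomamichel, arXiv:2306.12343.

[16] M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory **49**, 1753 (2003).
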